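# Nested Thresholding and Poncelet Polygons: The Exact Worth of Each Threshold in Jointly Sparse Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicular channels are sparse both in their elements and in groups of elements. Such a signal can be estimated by nesting two rules: each element is thresholded, and then each group norm. We ask how much is gained by giving these rules several thresholds, and we determine the leading term of the worst-case mean square error in Gaussian noise. In the group stage, additional thresholds gain nothing. In the element stage, the best continuous rule with $q$ thresholds exceeds the minimax risk by a factor of at most $\sec^2(\pi/4q)$, with equality when groups and elements are equally costly to locate. For every other balance, the exact factor is given by elliptic integrals. After a projective change of variables, the optimal rules are Poncelet polygons between a circle and an ellipse. Soft and hard thresholding are two quadrilaterals of one Poncelet family, and they have the same risk. The minimax concave penalty gives a hexagon. The circle corresponds to power spectral subtraction, which is asymptotically the only element rule that makes nesting lossless.

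## I. Introduction

The delay-Doppler representation of a vehicle-to-vehicle channel contains few significant groups of coefficients and few significant coefficients overall. Beygi, Mitra, and Ström [1] exploit this structure with the sum of an element penalty and a group penalty. They prove that the proximity operator of the sum is nested: an element-wise rule followed by a group-wise rule.

The two stages in [1] are not equally flexible. The group penalty may be the smoothly clipped absolute deviation (SCAD) or the minimax concave penalty (MCP). The element penalty must be scale invariant, which for an even penalty leaves only soft thresholding. The simulations in [1] favor SCAD and MCP, and the authors attribute this to the several thresholds of those rules. This suggests a question that does not appear to have been studied: *what is an additional threshold worth, and in which stage should it be placed?*

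Earlier work on joint sparsity does not distinguish among threshold shapes. Soft thresholding in both stages is the sparse group lasso [2], and non-convex shrinkage in both stages was proposed in [3]. Minimax rates were obtained in [4]–[6]. The closest analysis is [7], where iterated hard thresholding in both stages is shown to be rate optimal. These risk results hold up to constant factors, which is where the shapes differ. For ordinary sparsity the leading constant is known, but soft and hard thresholding both attain it [8], so a second threshold [9] cannot improve it. We show that under nesting the shape of the element rule determines the leading constant.

Several of our ingredients are classical. Power spectral subtraction comes from speech enhancement [10], and the group statistic it produces is implicit in the complexity-penalized estimator of [4]. The use of elliptic functions for Poncelet polygons is due to Jacobi [11], and we use the form familiar from elliptic billiards [12]. Following tangents greedily is the standard way to fit a polygon with few sides between two convex sets [13].

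This paper makes three contributions.

1. We give an exact risk formula for nested estimators. It depends only on the element rule, and no group rule improves on soft thresholding.
2. We show that spectral subtraction is asymptotically the only element rule for which nesting is minimax.
3. For every number of thresholds, we find an optimal element rule and its risk in explicit form.

Section II presents the risk formula. Section III treats rules with finitely many thresholds, Section IV compares the common rules, and Section V concludes. The proofs are in the Appendices.

*Notation:* The $j$-th entry of $\mathbf a$ is $a[j]$, its $i$-th group is $\mathbf a_i$, and $\|\mathbf a\|$ is its Euclidean norm. We write $(x)_+=\max(x,0)$. The symbols $o_P$ and $O_P$ denote orders in probability.

## II. Jointly Sparse Signal Estimation: Risk Result

### A. Nested Shrinkage Rules

**Definition 1.** A *rule* is a non-decreasing function $P$ on $[0,\infty)$ with $0\le P(x)\le x$. It is *regular* if its bias $x-P(x)$ is non-increasing on $\{P>0\}$. For an element rule $P_e$ and a group rule $P_g$, the *nested estimator* maps an observation $\mathbf b$ to $\hat{\mathbf a}$ through

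$$
v[j]=P_e(|b[j]|)\frac{b[j]}{|b[j]|},\qquad
\hat{\mathbf a}_i=P_g(\|\mathbf v_i\|)\frac{\mathbf v_i}{\|\mathbf v_i\|},
\tag{1}
$$

where $0/0=0$.

*Remark 1.* The proximity operator of a non-decreasing penalty on the modulus is a rule. Soft, hard, SCAD, and MCP thresholding are regular. The estimators of [1, Theorem 1] with an even element penalty are of the form (1) with $P_e(x)=(x-\lambda_e)_+$.

### B. Signal Model

We observe $\mathbf b=\mathbf a+\mathbf n$, where $\mathbf a$ consists of $N_g$ groups of length $d$. The data may be real or complex, and all real components of $\mathbf n$ are independent and standard normal. In both cases, an entry $n$ of the noise satisfies

$$
\mathbb E|n|^2\le2,\qquad \Pr(|n|>x)\le e^{-x^2/2},\qquad \log\Pr(|n|>x)\sim -x^2/2\quad(x\to\infty).
\tag{2}
$$

Let $\Theta$ contain the vectors with at most $s$ non-zero groups, each having at most $k$ non-zero entries. Put $\tau^2=2\log(d/k)$, and define the normalized risk

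$$
R(P_e,P_g)=\frac{1}{sk\tau^2}\,\sup_{\mathbf a\in\Theta}\mathbb E\|\hat{\mathbf a}-\mathbf a\|^2 .
$$

All limits are taken along a sequence of problems satisfying the following condition. The rules may vary along the sequence.

**Assumption I:** $k\to\infty$, $d/k\to\infty$, and

$$
\frac{\log(N_g/s)}{k\log(d/k)}\to r\in(0,\infty).
$$

Thus $r$ compares the cost of locating an active group with the cost of locating its active entries. As a benchmark, we use the following adaptation of the usual spike-prior bound [8]. It is proved in Appendix A for completeness.

**Lemma 1.** Every estimator, nested or not, has normalized risk at least $1+r-o(1)$.

### C. Exact Risk of Nesting

We describe an element rule by its *shape* $h(t)=P_e(\tau t)/\tau$. A pair $(\alpha,\beta)$ *encloses* $h$ if, for some $c>0$,

$$
t^2-\beta\ \le\ c\,h(t)^2\ \le\ \alpha\,(t^2-1)_+\qquad\text{for all }t\ge0 .
\tag{3}
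$$

The right inequality limits the noise that reaches the group stage. The left inequality limits the signal energy that can be hidden from that stage. Taking $t=1$ and $t\to\infty$ shows that $\beta\ge1$ and $\alpha\ge1$. Define

$$
C_r(h)=\inf\{\beta+r\alpha:\ (\alpha,\beta)\text{ encloses }h\},
$$

with $\inf\varnothing=\infty$.

**Theorem 1.**

(i) Suppose that the shapes of the element rules converge pointwise to $h$. Then, for arbitrary group rules,

$$
\liminf R(P_e,P_g)\ \ge\ \max\Big\{C_r(h),\ \sup_t\,(t-h(t))^2\Big\}.
$$

(ii) Suppose that $P_e$ has a regular shape $h$ satisfying (3). Put

$$
L=\log\frac{N_g}{s}+\log\Big(k+\log\frac{N_g}{s}\Big),\qquad
\Lambda=2\big(\sqrt L+\sqrt k\big)^2,\qquad \lambda_g^2=\frac{\alpha\Lambda}{c}.
$$

Then every group rule with

$$
(x-\lambda_g)_+\le P_g(x)\le x\,\mathbb 1\{x>\lambda_g\}
\tag{4}
$$

satisfies, for all $1\le k<d$ and $1\le s\le N_g$,

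$$
k\tau^2R(P_e,P_g)\le\Big(\sqrt{\beta k\tau^2+\alpha\Lambda}+\sqrt{2k}\Big)^2+\frac{\alpha}{c}(2k+8).
\tag{5}
$$

In particular, $\limsup R\le\beta+r\alpha$.

The proof is given in Appendix B.

*Remark 2.* For a fixed regular shape, the two parts give $\inf_{P_g}R\to C_r(h)$. Soft, hard, SCAD, and MCP thresholding at level $\lambda_g$ all satisfy (4). After tuning $\lambda_g$, each therefore attains this limit, and no other group rule does better.

**Corollary 1.** The spectral subtraction rule $P_e(x)=\sqrt{(x^2-\tau^2)_+}$, followed by a group rule satisfying (4) with $\lambda_g^2=\Lambda$, has $R\to1+r$. Conversely, if a sequence of nested estimators has $R\to1+r$, then its element shapes converge pointwise to $\sqrt{(t^2-1)_+}$.

## III. Polygon Structure of Multi-Threshold Rules

**Definition 2.** A rule $h$ has $q$ *thresholds* if there are $0\le t_1\le\dots\le t_q<t_{q+1}=\infty$ such that $h$ vanishes on $[0,t_1)$ and is affine on each $(t_i,t_{i+1})$. We define the *type* $(q,J,U)$ as follows:

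- $J=0$ requires continuity, while $J=1$ permits jumps.
- $U=1$ requires that large inputs be unbiased, meaning $h(t)=t$ for $t>t_q$, while $U=0$ imposes no such condition.

The *order* of the type is $\ell=4q+2J-2U$.

Soft thresholding has type $(1,0,0)$, hard thresholding $(1,1,1)$, MCP $(2,0,1)$, and SCAD $(3,0,1)$. We assume $\ell\ge4$. This excludes only the type $(1,0,1)$, whose sole member is the identity.

The order counts the sides of a polygon. For $t\ge1$, set

$$
(X,Y)=\Big(\frac{\sqrt\beta}{t},\ \frac{\sqrt c\,h(t)}{t}\Big).
\tag{6}
$$

This projective map sends affine pieces of $h$ to line segments, and it turns (3) into

$$
X^2+Y^2\ge1,\qquad \frac{X^2}{\beta}+\frac{Y^2}{\alpha}\le1 .
\tag{7}
$$

A rule must therefore cross the first quadrant between the unit circle and an ellipse. A closed polygon inscribed in the ellipse and tangent to the circle is called a Poncelet polygon.

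For $\alpha,\beta>1$, define

$$
\mathcal L(\alpha,\beta)=2\,\frac{\int_0^\infty \psi(z)\,dz}{\int_1^\infty \psi(z)\,dz},
\qquad
\psi(z)=\frac1{\sqrt{(z^2+\alpha-1)(z^2+\beta-1)}} .
\tag{8}
$$

Let $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ be the Jacobi functions with parameter (squared modulus) $m=(\beta-\alpha)/(\beta-1)<1$, and let $K$ be their real quarter period. The parameter may be negative. The next theorem is our main result.

**Theorem 2.** Fix a type $(q,J,U)$ of order $\ell$. Taking the infimum over all element rules of this type and all group rules,

$$
\inf_{P_e,P_g}R(P_e,P_g)\ \longrightarrow\ V_\ell(r):=\min\{\beta+r\alpha:\ \alpha,\beta>1,\ \mathcal L(\alpha,\beta)=\ell\}.
\tag{9}
$$

For a minimizing pair, put

$$
\delta=\frac{2K}{\ell},\qquad u_i=(2i-1+J)\delta,\qquad t_i=\frac1{\operatorname{cn}(u_i-\delta)}\qquad(1\le i\le q).
$$

The limit is attained by the shape that vanishes on $[0,t_1]$ and equals

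$$
h(t)=\frac{\operatorname{sn}u_q}{\operatorname{sn}u_i}\Big(t-\sqrt\beta\,\operatorname{cn}u_i\Big),\qquad t_i<t\le t_{i+1},
\tag{10}
$$

followed by any group rule from Theorem 1(ii), with $c=1/\operatorname{sn}^2u_q$.

**Corollary 2.** For every $r>0$,

$$
\frac{V_\ell(r)}{1+r}\le\sec^2\frac{\pi}{\ell},
$$

and equality holds at $r=1$. A single shape guarantees this bound for all $r$. It is (10) with $\alpha=\beta=\sec^2(\pi/\ell)$, for which $\operatorname{sn}=\sin$, $\operatorname{cn}=\cos$, and $\delta=\pi/\ell$. Moreover, $V_4(r)=(1+\sqrt r)^2$.

Both proofs are given in Appendix C.

## IV. Comparison of Element Rules

Table I lists optimal shapes for the least favorable balance, $r=1$. The entries follow from (10) and Corollary 2. Thresholds are in units of $\tau$.

**Table I. Optimal element rules at $r=1$**

| Type | Rule | Thresholds | Polygon | Risk / minimax risk |
|---|---|---|---|---|
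| $(1,0,0)$ | soft | $1$ | square | $2$ (3.01 dB) |
| $(1,1,1)$ | hard | $\sqrt2$ | square | $2$ (3.01 dB) |
| $(2,0,1)$ | MCP, $\mu_M=2$ | $1,\ 2$ | hexagon | $4/3$ (1.25 dB) |
| $(2,0,0)$ | slopes $\sqrt2+1,\ 1$ | $1,\ \sqrt2$ | octagon | $1.172$ (0.69 dB) |
| $(3,0,1)$ | slopes $\sqrt5+1,\ \sqrt5-1,\ 1$ | $1,\ \sqrt5-1,\ \sqrt5+1$ | decagon | $1.106$ (0.44 dB) |
| unrestricted | spectral subtraction | – | circle | $1$ (0 dB) |

Soft and hard thresholding tie for every $r$. Under (6) and reflection in the axes, the first becomes a rhombus and the second a rectangle. They close between the same pairs of conics, which is an instance of Poncelet's closure theorem.

The Nested-MCP estimator of [1] applies soft thresholding to the elements and MCP with $\mu_M=2$ to the groups. At $r=1$, its best attainable risk is twice the minimax risk. Exchanging its two rules lowers this factor to $4/3$ at the same order of computational cost.

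SCAD does not benefit from this exchange. A SCAD shape with first threshold $u$ has $h(2u)=u$, and $h(t)=t$ for large $t$. Hence (3) forces $u\ge1$, $\alpha\ge c$, and $\beta\ge(4-c)u^2$, so $C_1(h)\ge4$. At $r=1$ it is thus no better than soft thresholding, although it has the same type as the decagon rule.

## V. Conclusions

We have determined what each threshold contributes to the worst-case risk of a nested estimator. Additional thresholds help only in the element stage. There, a threshold adds four sides to a Poncelet polygon, permitting jumps adds two, and requiring unbiasedness removes two.

These are first-order results for denoising with equal group sizes and known sparsity levels. They do not contradict the gains reported in [1] for particular channel ensembles, and we have not measured the gains at practical dimensions. The improved element rules also fall outside [1, Theorem 1], so we make no claim about iterative algorithms that use them.

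## Appendix A: Proof of Lemma 1

It suffices to treat real data, since for real $\mathbf a$ the imaginary part of $\mathbf b$ is independent noise. Fix $1<x<y<\sqrt{1+r}$ and put $\mu=x\tau$. Form $s$ batches of $\lfloor N_g/s\rfloor$ groups, and form $k$ cells of $\lfloor d/k\rfloor$ entries in each group. Independently in each batch, choose one group uniformly, and set one uniformly chosen entry in each of its cells to $\mu$.

Within a batch, the posterior probability of group $i$ is proportional to

$$
Z_i=\prod_{\text{cells}}\ \sum_{j\in\text{cell}}e^{\mu b_i[j]} .
$$

For the true group, each factor has the form $e^{\mu^2}(e^{\mu n}+W)$, where $W\ge0$ and $\mathbb EW\le(d/k)e^{-\mu^2/2}\le1$. Since $\log(e^{\mu n}+W)\le\mu|n|+W$, this group has $\log Z_i\le kx^2\tau^2+O_P(k\tau)$.

A null group has an entry above $y\tau$ in every cell with probability $\exp\{-(y^2-1+o(1))k\tau^2/2\}$. The batch contains $\exp\{(r+o(1))k\tau^2/2\}$ independent null groups. With probability tending to one, some null group therefore has $\log Z_i\ge kxy\tau^2$. Hence the posterior probability $\Pi$ of the true group tends to zero in probability.

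The Bayes risk of the batch is

$$
k\mu^2-\mathbb E\langle\mathbf a,\mathbb E[\mathbf a\mid\mathbf b]\rangle\ \ge\ k\mu^2(1-\mathbb E\Pi).
$$

Sum over the batches and let $x\uparrow\sqrt{1+r}$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

We begin with two lemmas in the setting of part (i). Put

$$
\kappa=\sup_{t>1}\frac{h(t)^2}{t^2-1}.
$$

Call a random variable $\xi\ge0$ *admissible* if it takes finitely many values, all of them continuity points of $h$. Zero is such a point, because $h(t)\le t$.

Let $\mathbf a_\xi$ be a group with $\lfloor k\Pr(\xi=x)\rfloor$ entries equal to $\tau x$ for each value $x>0$, and let $S$ be its support. At a continuity point $x$, monotonicity gives $P_e(|\tau x+n|)/\tau\to h(x)$. The squares converge in mean, since they are eventually dominated by $(x+|n|)^2$. Thus, for $\mathbf b=\mathbf a_\xi+\mathbf n$,

$$
\|\mathbf a_\xi\|^2=k\tau^2\big(\mathbb E\xi^2+o(1)\big),\qquad
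\sum_{j\in S}|v[j]|^2=k\tau^2\big(\mathbb Eh(\xi)^2+o_P(1)\big).
\tag{11}
$$

**Lemma 2.** If $\xi$ is admissible and $\mathbb Eh(\xi)^2<r\kappa$, then $\liminf R\ge\mathbb E\xi^2$.

*Proof:* We may pass to a subsequence along which $R$ converges to its lower limit, and assume that this limit is finite. Choose $t>1$ and $\rho>0$ such that

$$
\rho(t^2-1)<r,\qquad \rho\,h(t)^2>\mathbb Eh(\xi)^2 .
\tag{12}
$$

Put $M=\lceil\rho k\rceil$ and $p=\Pr(|n|>t\tau)$. By (2), $dp=o(k)$. The probability $p_M$ that exactly $M$ entries of a null group exceed $t\tau$ in modulus satisfies

$$
p_M\ge(dp/M)^M(1-p)^d=\exp\{-(\rho(t^2-1)+o(1))k\tau^2/2\}.
$$

By (12), $N_gp_M/s\to\infty$.

Obtain $\tilde{\mathbf n}$ from the noise $\mathbf n$ of one group by redrawing each entry of modulus above $t\tau$, independently, from the noise law conditioned on $|n|\le t\tau$. Define $Z\ge0$ by

$$
Z^2=M\,P_e(t\tau)^2+\sum_{j>M}P_e(|\tilde n[j]|)^2 .
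$$

Given exactly $M$ exceedances, the norm $\|\mathbf v\|$ of a null group stochastically dominates $Z$. The risk at $\mathbf a=\mathbf 0$ is therefore at least $N_gp_M\,\mathbb EP_g(Z)^2$. This risk is $O(sk\tau^2)$, so

$$
\mathbb EP_g(Z)^2=o(k\tau^2).
\tag{13}
$$

Now add $\mathbf a_\xi$ to the same noise $\mathbf n$. Since $P_e(x)\le x$,

$$
\|\mathbf v\|^2\le\sum_{j\in S}|v[j]|^2+\sum_{j>M}P_e(|\tilde n[j]|)^2+\sum_{j\le M}|n[j]|^2+\sum_j|n[j]|^2\,\mathbb 1\{|n[j]|>t\tau\}.
$$

The last two sums have means at most $2M$ and $d(t^2\tau^2+2)e^{-t^2\tau^2/2}$, and both are $o(k\tau^2)$. Also, $MP_e(t\tau)^2=k\tau^2(\rho h(t)^2+o(1))$. By (11) and (12), $\|\mathbf v\|\le Z$ with probability tending to one.

On this event, the estimate of the group has norm at most $P_g(Z)$, which is $o_P(\sqrt k\,\tau)$ by (13). The expected loss in the group is thus at least $k\tau^2(\mathbb E\xi^2-o(1))$. Placing $\mathbf a_\xi$ in $s$ groups proves the lemma. ∎

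**Lemma 3.** For $T>0$, let $\Phi(T)=\sup\{\mathbb E\xi^2:\ \xi\text{ admissible},\ \mathbb Eh(\xi)^2<T\}$. If $0<\kappa<\infty$, then $\Phi(r\kappa)\ge C_r(h)$.

*Proof:* The function $\Phi$ is non-negative and non-decreasing. Mixing distributions shows that it is concave. We may assume $\Phi(r\kappa)<\infty$. Then $\Phi$ is finite on $(0,\infty)$ and has a supergradient $c\ge0$ at $r\kappa$.

For a continuity point $t$, we have $t^2\le\Phi(T)$ whenever $T>h(t)^2$. Hence

$$
t^2\le\beta+c\,h(t)^2,\qquad \beta:=\Phi(r\kappa)-cr\kappa .
$$

Approximation from the left extends this inequality to every $t$. Letting $t\to\infty$ shows that $c>0$.

Since $\kappa<\infty$ and $h$ is monotone, $h$ vanishes on $[0,1]$. Thus (3) holds with $\alpha=c\kappa$, and $\beta+r\alpha=\Phi(r\kappa)$. ∎

**Proof of Theorem 1(i):** Take $\xi$ equal to a constant $t$ in (11). Since $|\hat a[j]|\le|v[j]|$, the triangle inequality on $S$ gives $\liminf R\ge(t-h(t))^2$. This holds at continuity points, and then at all points by approximation from the left.

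If $\kappa=0$, then $h\equiv0$ and this bound is infinite. If $\kappa=\infty$, Lemma 2 applies to arbitrarily large constants, so the lower limit is again infinite. In the remaining case, Lemmas 2 and 3 give $\liminf R\ge C_r(h)$. ∎

**Proof of Theorem 1(ii):** For the noise in one group, put $W=\sum_j(|n[j]|^2-\tau^2)_+$. By (2), each summand exceeds $x\ge0$ with probability at most $(k/d)e^{-x/2}$. Hence

$$
\mathbb EW\le2k,\qquad \mathbb Ee^{\theta W/2}\le e^{k\theta/(1-\theta)}\quad(0<\theta<1).
$$

Chernoff's bound with $\theta=\sqrt x/(\sqrt k+\sqrt x)$ gives $\Pr\{W>2(\sqrt k+\sqrt x)^2\}\le e^{-x}$. Therefore

$$
\mathbb E[W\mathbb 1\{W>\Lambda\}]\le\int_L^\infty4(k+x)e^{-x}dx=4(k+L+1)e^{-L}\le\frac{8s}{N_g}.
\tag{14}
$$

We split the loss into three parts.

*Null groups.* By (3) and (4), the loss in a null group is at most $(\alpha/c)W\mathbb 1\{W>\Lambda\}$. By (14), these groups contribute at most $8s\alpha/c$ in expectation.

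*Zero entries of active groups.* These contribute at most $(\alpha/c)\mathbb EW\le2k\alpha/c$ per group.

*Non-zero entries.* In an active group, write $\hat{\mathbf a}=\gamma\mathbf v$, where $0\le\gamma\le1$ and $(1-\gamma)\|\mathbf v\|\le\lambda_g$. For an entry with $x=|b[j]|$, put

$$
x'=|b[j]-\hat a[j]|=x-\gamma P_e(x).
$$

We claim that $P_e(x')\le(1-\gamma)P_e(x)$. This is clear if $P_e(x')=0$. Otherwise, regularity and $x'\le x$ give $x'-P_e(x')\ge x-P_e(x)$, which is the claim.

The left inequality of (3), applied at $x'/\tau$, now gives

$$
|b[j]-\hat a[j]|^2\le\beta\tau^2+c(1-\gamma)^2|v[j]|^2 .
$$

The sum over the support of the group is at most $\beta k\tau^2+\alpha\Lambda$. The noise on the support has mean energy at most $2k$, so Minkowski's inequality yields the first term of (5).

Finally, Assumption I gives $\Lambda/(k\tau^2)\to r$. ∎

**Proof of Corollary 1:** The shape $\sqrt{(t^2-1)_+}$ is regular and satisfies (3) with $\alpha=\beta=c=1$. Theorem 1 gives the first claim.

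For the converse, Helly's selection theorem shows that every subsequence of shapes has a further subsequence converging pointwise to some rule $h$. By Theorem 1(i), $C_r(h)\le1+r$ and $h$ has bounded bias. Since $\alpha,\beta\ge1$, there are enclosing pairs tending to $(1,1)$. By (3), $h(t)^2$ is then a positive multiple of $(t^2-1)_+$. Bounded bias forces the multiple to be one. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 2

Fix $\alpha,\beta>1$. On $[0,K]$, $\operatorname{sn}$ increases from $0$ to $1$ and $\operatorname{cn}$ decreases from $1$ to $0$. Define $\delta\in(0,K)$ by $\operatorname{cn}\delta=\beta^{-1/2}$. Then $\operatorname{dn}^2\delta=1-m\operatorname{sn}^2\delta=\alpha/\beta$. Substituting $\tan\varphi=\sqrt{\beta-1}/z$ in $\int(1-m\sin^2\varphi)^{-1/2}d\varphi$ gives

$$
\mathcal L(\alpha,\beta)=2K/\delta .
\tag{15}
$$

The addition formulas [14] imply the classical identity

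$$
\operatorname{cn}u\operatorname{cn}w+\operatorname{sn}u\operatorname{sn}w\operatorname{dn}(w-u)=\operatorname{cn}(w-u).
$$

Parametrize the circle and the ellipse in (7) by

$$
T(u)=(\operatorname{cn}u,\operatorname{sn}u),\qquad Q(w)=(\sqrt\beta\operatorname{cn}w,\sqrt\alpha\operatorname{sn}w).
$$

The identity gives $\langle T(u),Q(u\pm\delta)\rangle=1$. In other words,

$$
\text{the chord from }Q(u-\delta)\text{ to }Q(u+\delta)\text{ is tangent to the circle at }T(u).
\tag{16}
$$

The point $T(u)$ is interior to this chord, because the circle lies strictly inside the ellipse.

**Lemma 4.** If $(\alpha,\beta)$ encloses a rule $h$ of type $(q,J,U)$ and order $\ell$, then $\mathcal L(\alpha,\beta)\le\ell$.

*Proof:* We first record a geometric fact. Let $0\le w<w+2\delta<w'\le K$. By strict concavity of the upper arc of the ellipse, $Q(w')$ lies strictly below the line through $Q(w)$ and $Q(w+2\delta)$. Together with (16), this gives:

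$(*)$ A non-vertical line passing on or below both $Q(w)$ and $Q(w')$ passes strictly below $T(w+\delta)$. The abscissa of $T(w+\delta)$ lies strictly between those of $Q(w')$ and $Q(w)$.

By (3), $h$ vanishes on $[0,1]$, so we may replace each $t_i$ by $\max(t_i,1)$. Write $t_i=1/\operatorname{cn}w_i$ with $w_i\in[0,K]$ and $w_{q+1}=K$. Under (6), the $i$-th piece of $h$ becomes a segment spanning the abscissae between $Q(w_{i+1})$ and $Q(w_i)$. It satisfies (7) and $Y\ge0$. Four bounds follow.

1. We have $w_1\le\delta$, since (3) forces $t_1\le\sqrt\beta$.

2. We have $w_{i+1}\le w_i+2\delta$. Otherwise, by $(*)$, the $i$-th segment enters the open unit disc.

3. If $J=0$, then $w_2\le2\delta$. Suppose instead that $w_2>2\delta$. The first piece has non-negative slope and vanishes at $t_1$, so its affine extension is non-positive at $t=1$. Its line thus passes on or below $Q(0)$ and $Q(w_2)$. By $(*)$, it passes strictly below $T(\delta)$. The abscissa of $T(\delta)$ corresponds to $t=\beta$, which lies in $(t_1,t_2)$. The segment therefore enters the open disc, a contradiction.

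4. If $U=1$, then $w_q\ge K-\delta$. Indeed, the last segment is horizontal and reaches $X=0$, so its height is at least one. By (16) with $u=K$, the point $Q(w)$ has height below one when $0\le w<K-\delta$.

If $U=0$, bounds 1–3 give $K\le(2q+J)\delta$. If $U=1$, then $q\ge2$ or $J=1$, and bounds 1–4 give $K-\delta\le w_q\le(2q-2+J)\delta$. In both cases $2K\le\ell\delta$, and (15) completes the proof. ∎

**Lemma 5.** If $\mathcal L(\alpha,\beta)=\ell$, then (10) is a regular rule of type $(q,J,U)$. It satisfies (3) with $c=1/\operatorname{sn}^2u_q$.

*Proof:* By (15), the two definitions of $\delta$ agree. Under (6), the $i$-th piece lies on the line

$$
X\operatorname{cn}u_i+Y\operatorname{sn}u_i=1,
$$

and it runs along the chord (16) with $u=u_i$. If $U=0$, the last chord ends at $Q(K)$. If $U=1$, then $u_q=K$, the last piece is $h(t)=t$, and it traces half of its chord. Thus every piece satisfies (7).

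The first threshold is $1$ if $J=0$ and $\sqrt\beta$ if $J=1$. Hence (3) also holds on $[0,t_1]$.

Consecutive chords share endpoints, so $h$ is continuous except for an upward jump at $t_1$ when $J=1$. The slopes $\operatorname{sn}u_q/\operatorname{sn}u_i$ are at least one. The bias is therefore non-increasing beyond $t_1$, and its final value is $\sqrt\beta\operatorname{cn}u_q\ge0$. It follows that $h$ is a regular rule. ∎

**Proof of Theorem 2:** Write $A=\alpha-1$ and $B=\beta-1$. Replacing $(A,B)$ by $(\theta A,\theta B)$ has the same effect in (8) as moving the lower limit of the denominator to $\theta^{-1/2}$. Hence $\mathcal L$ decreases continuously from $\infty$ to $2$ as $\theta$ runs over $(0,\infty)$. The level set $\{\mathcal L=\ell\}$ is therefore non-empty, and

$$
\mathcal L(\alpha,\beta)\le\ell\quad\Longrightarrow\quad\beta+r\alpha\ge V_\ell(r).
\tag{17}
$$

If one of $A,B$ tends to zero while the other stays bounded, the numerator of (8) diverges and the denominator is at most one. Thus the minimum in (9) is attained. Lemma 5 and Theorem 1(ii) give the upper bound in (9).

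For the lower bound, take any sequence of element rules of the given type and any group rules. Pass to a subsequence along which $R$ tends to its lower limit, the shapes converge pointwise to some $h$, and their thresholds converge in $[0,\infty]$. There are two cases.

*Case (I): the limiting thresholds are finite and distinct.* The coefficients of every affine piece converge, so $h$ has the same type.

*Case (II): some thresholds merge or tend to infinity.* At least one piece disappears. Either $h\equiv0$ and $C_r(h)=\infty$, or $q\ge2$ and $h$ has type $(q-1,1,0)$. The order of that type is $4q-2\le\ell$.

In both cases, Lemma 4 and (17) give $\beta+r\alpha\ge V_\ell(r)$ for every enclosing pair with $\alpha,\beta>1$. An enclosing pair remains enclosing when its entries are increased, so $C_r(h)\ge V_\ell(r)$. Theorem 1(i) finishes the proof. ∎

**Proof of Corollary 2:** If $A=B$, then $\mathcal L=\pi/\arctan\sqrt A$. Hence $\alpha=\beta=\sec^2(\pi/\ell)$ is feasible in (9), with $m=0$. This proves the inequality. Lemma 5 and Theorem 1(ii) show that the corresponding shape achieves it for every $r$.

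For general $A,B$, put $D=(A+B)/2$. Then

$$
\psi(z)=\frac1{z^2+D}\left(1-\frac{(A-B)^2}{4(z^2+D)^2}\right)^{-1/2}.
$$

The second factor is non-increasing in $z$, so it cannot increase the fraction of the integral that lies in $[1,\infty)$. Thus $\mathcal L\ge\pi/\arctan\sqrt D$. The condition $\mathcal L=\ell$ therefore implies

$$
\alpha+\beta=2(1+D)\ge2\sec^2(\pi/\ell),
$$

which gives equality at $r=1$.

Finally, the substitution $z\mapsto\sqrt{AB}/z$ preserves the measure $\psi(z)\,dz$, so the median of this measure is $(AB)^{1/4}$. Hence $\mathcal L=4$ exactly when $AB=1$, and

$$
V_4(r)=1+r+\min_{B>0}\Big(B+\frac rB\Big)=(1+\sqrt r)^2 .\qquad∎
$$

## References

[1] S. Beygi, U. Mitra, and E. G. Ström, "Nested sparse approximation: Structured estimation of V2V channels using geometry-based stochastic channel model," arXiv:1412.2999.

[2] J. Friedman, T. Hastie, and R. Tibshirani, "A note on the group lasso and a sparse group lasso," arXiv:1001.0736.

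[3] R. Chartrand and B. Wohlberg, "A nonconvex ADMM algorithm for group sparsity with sparse groups," in *Proc. IEEE ICASSP*, 2013.

[4] F. Abramovich and V. Grinshtein, "Estimation of a sparse group of sparse vectors," arXiv:1104.1771.

[5] T. T. Cai, A. R. Zhang, and Y. Zhou, "Sparse group lasso: Optimal sample complexity, convergence rate, and statistical inference," arXiv:1909.09851.

[6] Z. Li, Y. Zhang, and J. Yin, "Minimax rates for high-dimensional double sparse structure over $\ell_u(\ell_q)$-balls," arXiv:2207.11888.

[7] Y. Zhang, Z. Li, S. Liu, and J. Yin, "A minimax optimal approach to high-dimensional double sparse linear regression," arXiv:2305.04182.

[8] I. M. Johnstone, *Gaussian Estimation: Sequence and Wavelet Models*, book manuscript, ch. 8.

[9] H.-Y. Gao and A. G. Bruce, "WaveShrink with firm shrinkage," *Statistica Sinica*, vol. 7, 1997.

[10] M. Berouti, R. Schwartz, and J. Makhoul, "Enhancement of speech corrupted by acoustic noise," in *Proc. IEEE ICASSP*, 1979.

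[11] H. J. M. Bos, C. Kers, F. Oort, and D. W. Raven, "Poncelet's closure theorem," *Expositiones Mathematicae*, vol. 5, 1987.

[12] H. Stachel, "On the motion of billiards in ellipses," *European Journal of Mathematics*, vol. 8, 2022.

[13] A. Aggarwal, H. Booth, J. O'Rourke, S. Suri, and C. K. Yap, "Finding minimal convex nested polygons," *Information and Computation*, vol. 83, 1989.

[14] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed., Cambridge University Press, 1927, ch. XXII.
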